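# From Patch Boundaries to Spatial Range: How Nonlinear Masked Autoencoders Reconstruct Scale-Invariant Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAEs) are thought to learn spatial correlations on a scale set by the masking ratio $m$ and the patch size $p$. The evidence comes from linear models and from experiments. We determine the range, the features and the loss of the optimal *nonlinear* MAE for a non-Gaussian, scale-invariant image distribution, the critical planar Ising model. Its mean Jacobian decays exponentially on a length of order $p(1-m)^{-4/7}$, with matching upper and lower bounds. No optimal linear MAE has exponential decay on these images. At high masking ratios, the nonlinear MAE reads each patch through a single feature of its boundary pixels. We obtain the exact asymptotic loss of every patch encoder: one that keeps a fraction $\eta$ of the variance of this feature keeps a fraction $\eta^{1/7}$ of the explainable variance of the masked pixels. The results for the nonlinear MAE are uniform in the patch size.

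## 1. Introduction

An MAE [1] hides random patches of an image and learns to predict them from the rest. Bisulco, Ramesh, Balestriero and Chaudhari [2] proposed that the masking ratio and the patch size act by selecting a spatial scale. They solved the linear MAE and made two observations about its solution. Exponential fits to its Jacobian become wider as $m$ or $p$ grows. On an Ising chain, its encoder concentrates on the boundaries of patches. For trained transformers, they found reconstruction kernels that adapt to the image and widen with $p$.

A linear MAE uses the same weights for every image and every mask, so its solution does not say what an adaptive model should do. How far does the best nonlinear MAE look, and what does it extract from a patch?

We answer both questions for the two-dimensional Ising model at its critical point. This distribution has no length scale of its own, so any scale in the solution is created by the mask. It is non-Gaussian at all scales, and it has been used to model bit planes of natural images [3]. Our contributions are the following.

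1. We prove a two-sided bound on the Jacobian of the optimal MAE. Its range has order $p(1-m)^{-4/7}$ (Theorem 2).
2. We show that the response to an isolated patch factorizes into an image-dependent weight and one fixed feature of the patch boundary (Theorem 3).
3. We compute the loss of every patch encoder as $m\to1$ (Theorem 4). This identifies an asymptotically optimal encoder for each token budget, a nonlinear counterpart of the main theorem of [2].

## 2. Linear Masked Autoencoders on Scale-Invariant Images

Let $X\in\{-1,1\}^{\mathbb Z^2}$ have law $\mu$, the unique Gibbs measure of the nearest-neighbor Ising model at inverse temperature $\beta=\frac12\log(1+\sqrt2)$. Its covariance satisfies
$$G(x,y)=\mathbb E X_xX_y\asymp(1+|x-y|)^{-1/4}.$$
Here $|\cdot|$ is the maximum norm, and $B(v,R)$ denotes a closed ball in that norm. The positive constants $c,C$, and those implicit in $\asymp$, are universal unless we say otherwise.

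Tile the plane by $p\times p$ patches, and let $v_P$ be a central pixel of the patch $P$. As in [2], each patch is masked independently with probability $m\in(0,1)$. The input $Y$ consists of the positions and contents of the visible patches. We write
$$\varepsilon=1-m,\qquad \xi=p\,\varepsilon^{-4/7}.$$

A linear MAE without a rank constraint outputs $\sum_{y\text{ visible}}X_yW(y,x)$ at the pixel $x$. The kernel $W$ is invariant under shifts by $p\mathbb Z^2$. The first-order condition for the squared loss is, as in [2],
$$VW=G,\qquad V=\varepsilon G+m\operatorname{blkdiag}_p(G).\tag{1}$$

**Proposition 1.** *For every $m$ and $p$, no solution of (1) satisfies $\sum_y|x-y|^2|W(y,x)|<\infty$ for all $x$.*

The proof is in Appendix A.

> **Section Summary.** On critical images, an optimal linear kernel must have a heavy tail. Exponential locality, if it occurs, has to come from nonlinearity.

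## 3. Understanding the Optimal Nonlinear MAE

Among all functions of the input, the squared loss is minimized by $\mathbb E[X_x\mid Y]$. We call this map the *optimal MAE*.

### 3.1 How far does it look?

Let $Y_{\setminus P}$ be the input with the patch $P$ removed. The discrete analogue of the averaged Jacobian in [2] is
$$J(x,P)=\mathbb E\Big[\mathbb E(X_x\mid Y_{\setminus P},X_P=+)-\mathbb E(X_x\mid Y_{\setminus P},X_P=-)\Big].$$
By monotonicity, the inner difference is the largest change in the output at $x$ that editing $P$ can cause.

**Theorem 2 (range).** *For every $p\ge1$, every $m\in[\frac1{10},1)$ and every pixel $x$ at distance $r\ge p$ from $P$,*
$$c\,p^{1/8}r^{-1/4}e^{-Cr/\xi}\ \le\ J(x,P)\ \le\ C\,p^{1/8}r^{-1/4}e^{-cr/\xi}.$$

The exponent has a simple interpretation. A box of side $R$ contains about $\varepsilon(R/p)^2$ visible patches. Each carries information of order $(p/R)^{1/4}$ about the mean intensity of the box. The product reaches one at $R=\xi$.

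The main difficulty is to show that the visible patches screen out *all* influence from farther away. Our proof uses an information budget. The outside of a large box can change the law of its central part by only a bounded relative entropy. Every cell of side $\xi$ that feels the outside spends part of this budget, so few cells can feel it. Appendix C turns this into exponential decay and proves the matching lower bound.

### 3.2 What does it read from a patch?

**Theorem 3 (feature).** *For every $p$, the limit*
$$\varphi_p(\zeta)=\lim_{|x|\to\infty}\frac{\mathbb E[X_x\mid X_P=\zeta]}{G(x,v_P)}$$
*exists. The function $\varphi_p$ is odd and increasing, and it depends only on the boundary pixels of $P$. It satisfies $|\varphi_p|\le Cp^{1/8}$ and $\kappa_p:=\mathbb E\varphi_p(X_P)^2\asymp p^{1/4}$.*

*Moreover, let $R\ge40p$, and suppose that $B(v_P,R)$ contains neither $x$ nor a pixel of another visible patch. Then, for every $\zeta$,*
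$$\mathbb E[X_x\mid Y_{\setminus P},X_P=\zeta]-\mathbb E[X_x\mid Y_{\setminus P}]=\operatorname{Cov}(X_x,X_{v_P}\mid Y_{\setminus P})\Big(\varphi_p(\zeta)+O\big(p^{1/8}(p/R)^c\big)\Big).\tag{2}$$

For a typical patch one can take $R/p\to\infty$ as $m\to1$. The first factor in (2) is an adaptive kernel that depends on the rest of the image. The feature $\varphi_p$ is the same for every image, mask and target pixel.

### 3.3 Characterizing the optimal encoder

A *patch encoder* $T$ maps the contents of a patch, possibly at random, to a token in a finite set. It is applied independently to each visible patch. The decoder is an arbitrary function of the tokens and their positions, so all computation across patches counts as decoding.

Let $\mathcal L_T(m,p)$ be the mean squared error per masked pixel under the best decoder. Predicting zero gives error $1$. Define
$$\eta_T=\frac{\operatorname{Var}\big(\mathbb E[\varphi_p(X_P)\mid\text{token of }P]\big)}{\kappa_p}\in[0,1].$$

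**Theorem 4 (loss).** *There is a universal constant $A\in(0,\infty)$ such that, as $m\to1$,*
$$1-\mathcal L_T(m,p)=\big(\eta_T^{1/7}+o(1)\big)\,A\left(\frac{(1-m)\,\kappa_p}{p^2}\right)^{1/7}.$$
*The term $o(1)$ is uniform over all patch sizes $p$ and all encoders $T$.*

Thus an encoder keeps a fraction $1-o(1)$ of the explainable variance if and only if $\eta_T\to1$. It must represent $\varphi_p$, and nothing else that it represents affects the loss to leading order. Appendix D proves Theorems 3 and 4.

> **Section Summary.**
> 1. The optimal MAE is exponentially local, with range of order $p(1-m)^{-4/7}$.
> 2. At high masking ratios, it applies an adaptive kernel to one boundary feature per patch.
> 3. In that limit, the loss depends on the masking ratio, the patch size and the encoder through a single number.

## 4. From Theory to Practice: Choosing the Hyperparameters

**How do the masking ratio and the patch size trade off?** Keeping $\xi$ fixed requires $1-m\propto p^{7/4}$. Doubling $p$ has the same effect on $\xi$ as dividing the visible fraction by about $3.4$. This agrees in direction with the finding of [2] that larger patches favor smaller masking ratios.

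**How large should the receptive field be?** Let $x$ be the center of a masked patch. Let $e(R)$ be the variance of $X_x$ explained by the best predictor that sees only the visible pixels in $B(x,R)$.

**Corollary 5.** *For $m\ge\frac1{10}$ we have $e(\infty)\asymp\xi^{-1/4}$, and*
$$\frac{e(R)}{e(\infty)}\le C\Big(\frac R\xi\Big)^{3/2}\quad(R\ge p),\qquad 1-\frac{e(R)}{e(\infty)}\le Ce^{-cR/\xi}\quad(R\ge\xi).$$

A receptive field of order $\xi$ is therefore necessary and sufficient. As $m\to1$, it becomes much larger than the spacing $p\varepsilon^{-1/2}$ between visible patches.

**What should a narrow encoder keep?** Maximizing $\eta_T$ with $k$ tokens is the $k$-means problem for the scalar $\varphi_p(X_P)$. Hence an asymptotically optimal encoder cuts the range of $\varphi_p$ into at most $k$ intervals. It ignores the interior of the patch, which parallels what [2] observed for linear encoders on a chain.

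**Is the loss a sensitive measure of the encoder?** It is not. Discarding half of the variance of $\varphi_p$ lowers the explained variance by less than $10\%$ in the limit, since $2^{-1/7}\approx0.906$.

> **Section Summary.** In this model, $\xi$ determines the receptive field and $\varphi_p$ determines the encoder. Large changes in the encoder can cause small changes in the loss.

## 5. Related Work

Besides [2], theories of MAEs include hierarchical latent models [4] and high-dimensional asymptotics [5]. Huang, Li and Montanari [6] relate finite-window masked models to point-to-set correlations, with sharp results on random graphs.

The closest predecessor of Theorem 2 is the work of Ding, Huang and Xia [7]. They prove that an i.i.d. Gaussian field of standard deviation $h$ gives the critical Ising model a correlation length of order $h^{-8/7}$. Huang and Xia [8] adapt those estimates to Gaussian observations of the spins, and show that the magnetization field determines the spin interfaces. Galicza and Pete [9] reconstruct the magnetization of a box of side $n$ from a sublattice of spacing $o(n^{7/8})$. These results suggest the exponent $4/7$ when $p=1$. Nahum and Jacobsen [10] study measured critical systems by renormalization. Our observations pin whole patches of arbitrary size, and our proof of decay does not use the tortuosity estimates of [7, 8]. We do use the disagreement representation of Sheffield [11] and of Aizenman, Harel and Peled [12]. The idea of combining it with crossing estimates and the inequality of [13] comes from [7].

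Koch-Janusz and Ringel [14] and Gordon et al. [15] argue, using numerics and transfer matrices, that compressing a block to predict its distant surroundings selects the most relevant operator. Theorems 3 and 4 prove a statement of this kind for the MAE objective. The ratio limit in Theorem 3 is in the spirit of Kesten's incipient infinite cluster [16]. The proof of Theorem 4 uses the polynomial chaos method of Caravenna, Sun and Zygouras [17].

## 6. Conclusion

For critical Ising images, the hypothesis of [2] holds for the optimal nonlinear MAE in a sharp form. The mask creates the length $p(1-m)^{-4/7}$, and at high masking ratios it selects one boundary feature per patch.

Our results concern the population optimum for one image distribution. They do not address training dynamics or downstream accuracy. It would be interesting to know for which fields with spectrum $|k|^{-\alpha}$ the range has order $p(1-m)^{-1/\alpha}$, as it does here with $\alpha=7/4$.

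## A. Linear MAEs: Proof of Proposition 1

In this appendix, constants may depend on $m$, $p$ and $W$. Suppose that $W$ has finite second moments, and set
$$\Gamma=m^{-1}(I-\varepsilon W)\operatorname{blkdiag}_p(G)^{-1}.$$
Then $\Gamma$ is periodic, has finite second moments, and satisfies $V\Gamma=I$. It is symmetric because $\Gamma^\top=\Gamma^\top V\Gamma$.

If the Fourier symbol of $\Gamma$ were invertible everywhere, Wiener's lemma would make $V=\Gamma^{-1}$ summable. This is false, since $V\ge\varepsilon G$ entrywise. So $\Gamma u=0$ for some nonzero complex function $u$ with $|u|$ periodic.

Let $\chi(z)=(1-|z|/N)_+$ and $w=\chi u$. Then
$$\langle w,\Gamma w\rangle=-\tfrac12\sum_{y,z}\overline{u(y)}\,\Gamma(y,z)\,u(z)\,(\chi(y)-\chi(z))^2=O(1).$$
Cauchy–Schwarz for the form $V$, applied to $w$ and $\Gamma w$, gives
$$cN^4\le\langle w,w\rangle^2\le\langle w,Vw\rangle\langle w,\Gamma w\rangle\le CN^{15/4}.$$
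This is impossible for large $N$. ∎

## B. Supporting Lemmas

A *pinned model* $\mu_\Lambda^\tau$ is the critical Ising model on a finite set $\Lambda$ of *free* sites, with all other spins fixed to $\tau$. Revealing pixels turns a pinned model into another one. Posteriors under $\mu$ are limits of pinned models, by uniqueness of $\mu$ and martingale convergence, so uniform inequalities pass to them.

A pair $\nu\ge\nu'$ of pinned models is *ordered* if they have the same free set and $\tau\ge\tau'$. For such a pair, write $\Delta(z)=\nu(X_z)-\nu'(X_z)$. We use the Markov property and the FKG and Griffiths inequalities freely, together with four published results.

**(E1) Critical estimates** ([18, 19]; see [7, (2.2)–(2.4)]). We have $G(x,y)\asymp(1+|x-y|)^{-1/4}$ and $\mu^+_{B(0,n)}(X_0)\asymp(1+n)^{-1/8}$. For $n\ge2k+2$, let $\theta(k,n)$ be the mean of $X_0$ under $\mu^+_{B(0,n)}$ conditioned on $X$ being constant on $B(0,k)$. It is at most a wired FK crossing probability of the annulus, so
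$$\theta(k,n)\le\min\{1-c,\ C((k+1)/n)^{1/8}\}.$$

**(E2) Fields reduce influence** [13, Theorem 1.1 and Corollary 1.3]. In a finite ferromagnetic Ising model, switch a set of spins from all minus to all plus. The resulting change in the mean of another spin is largest when all external fields vanish. Also, $\operatorname{Cov}_\nu(X_x,X_y)\le G(x,y)$ in every pinned model.

**(E3) Crossings** [20, Theorem 1]. Consider a positively associated bond percolation that is invariant under the symmetries of $\mathbb Z^2$. If a $2n\times8n$ rectangle is crossed the short way with probability at least $c$, then it is crossed the long way with probability at least $c'>0$, where $c'$ depends only on $c$.

**(E4) Scaling limit** [21]. In a square with plus boundary conditions and mesh $1/\ell$, the $k$-spin correlation multiplied by $\ell^{k/8}$ converges to a continuous function as $\ell\to\infty$. The convergence is uniform over points bounded away from each other and from the boundary.

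For a free set $U$, write $\operatorname{osc}_U(x)=\nu(X_x\mid X_U=+)-\nu(X_x\mid X_U=-)$.

**Lemma 6 (mixing).** *Let $n\ge2k+2$, and consider two pinned models with the same free set. If their pinnings agree on $B(v,n)$, their marginals on $B(v,k)$ have density ratio at most $1+C((k+1)/n)^{1/8}$. If their pinnings agree outside $B(v,k)$, the same bound holds for their marginals outside $B(v,n)$.*

*Consequently, if $U\subset B(v,k)$ is at distance $r$ from $x$, then in every pinned model*
$$\operatorname{osc}_U(x)\le C(k+1)^{1/8}(1+r)^{-1/4}.\tag{3}$$

*Proof.* Each case involves a finite set of spins $\zeta$ inside $B(v,k)$ and a finite set of spins $\omega$ outside $B(v,n)$, one conditioned on the other. The partition function $Z(\zeta,\omega)$ is log-supermodular. Hence
$$Z(\zeta,\omega)=Z_1(\zeta)Z_2(\omega)e^{H(\zeta,\omega)},\qquad 0\le H\le4j:=\log\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}.$$
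Both density ratios are therefore at most $e^{8j}$.

Merge the inner spins into one spin and add a field that cancels its bias. Switching the outer spins from minus to plus then changes its mean by $2\tanh j$. Treating all other pinned sites as fields, (E2) and Griffiths' inequality give $\tanh j\le\theta(k,n)$. Now apply (E1).

For (3), first take $k=0$ in what we have proved. The mean of $X_x$ given the outside of $B(x,r/4)$ then ranges over an interval of length at most $C(1+r)^{-1/8}$. This suffices if $r<10(k+1)$. Otherwise, switching $U$ changes the law outside $B(v,r/2)$ by at most $C((k+1)/r)^{1/8}$ in total variation. Multiply the two bounds. ∎

**Lemma 7 (revealing pixels).**

*(a) Let $\nu^+\ge\nu\ge\nu^-$ be ordered. Draw $X_U$ from $\nu$ and condition both $\nu^\pm$ on it. This does not increase $\nu^+(X_z)-\nu^-(X_z)$ in expectation.*

*(b) Revealing $X_U$ lowers $\operatorname{Cov}(X_x,X_y)$ in expectation by an amount between $0$ and $\operatorname{osc}_U(x)\operatorname{osc}_U(y)$. If $U=\{u\}$, the amount is at least $\operatorname{Cov}(X_x,X_u)\operatorname{Cov}(X_u,X_y)$.*

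*Proof.* (a) The function $\nu^+(X_z\mid X_U)$ is increasing, so its mean under $\nu$ is at most $\nu^+(X_z)$. The reverse inequality holds for $\nu^-$.

(b) The amount is the covariance of the increasing functions $\nu(X_x\mid X_U)$ and $\nu(X_y\mid X_U)$. For one free site it equals $\operatorname{Cov}(X_x,X_u)\operatorname{Cov}(X_u,X_y)/\operatorname{Var}(X_u)$. ∎

Next we recall the disagreement representation [11, 12]. Take independent samples $\sigma\sim\nu$ and $\sigma'\sim\nu'$ from models with the same free set. Call a site *positive* if $\sigma>\sigma'$ there, and *negative* if $\sigma<\sigma'$. Each edge tosses an independent coin with success probability $1-e^{-4\beta}$. An edge is a *bond* if its coin succeeds and its endpoints are both positive or both negative.

Bonds between positive sites are called *open*, and $\leftrightarrow$ denotes connection by open paths. Open edges are increasing in $\sigma$, in $-\sigma'$ and in the coins, so they are positively associated. For an ordered pair, $D$ is the set of sites joined by an open path to a positive pinned site. We write $\mathbf P$ for the law of this construction.

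**Lemma 8 (disagreements).**

*(a) For an ordered pair, exchanging $\sigma$ and $\sigma'$ off $D$ preserves the joint law of spins and bonds. Hence $\Delta(z)=2\mathbf P(z\in D)$, and $\nu,\nu'$ have a coupling that agrees off $D$.*

*(b) If $\nu=\nu'$ and $x\neq y$, then $\operatorname{Cov}_\nu(X_x,X_y)=4\mathbf P(x\leftrightarrow y)$.*

*(c) For an ordered pair and a free set $U$,*
$$\mathbf P(D\cap U\ne\emptyset)\le1-\frac{\nu(X_U=-)\,\nu'(X_U=+)}{\nu(X_U=+)\,\nu'(X_U=-)}.$$

*(d) Suppose that the pinnings agree on $B(z,n)$. Given the spins outside this box and the coins of edges not touching it, $z$ is joined to the outside with probability at most $C(1+n)^{-1/8}$.*

*Proof.* Condition on the set $\{\sigma\ne\sigma'\}$ and on the spins elsewhere. On this set, $\sigma$ is a zero-field Ising model at inverse temperature $2\beta$, and the bonds are its Edwards–Sokal bonds. Clusters without pinned sites therefore have independent uniform signs. This gives (a). It also gives (b), because $2\operatorname{Cov}(X_x,X_y)$ is the mean of $(\sigma_x-\sigma'_x)(\sigma_y-\sigma'_y)$.

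For (c), let $E$ and $E'$ be the events that $U$ is entirely positive and entirely negative. By (a), $\mathbf P(E,\,D\cap U=\emptyset)=\mathbf P(E')$. By FKG,
$$\mathbf P(D\cap U\neq\emptyset)\le\mathbf P(D\cap U\ne\emptyset\mid E)=1-\mathbf P(E')/\mathbf P(E).$$

For (d), the probability is largest when the outside is entirely positive. Apply (a) and Lemma 6. ∎

The next lemma says that all increasing observables of a box respond to the outside in comparable proportions.

**Lemma 9 (Harnack inequality).** *Let $\nu\ge\nu'$ be ordered, with $B(v,10n)$ free. For an increasing function $g$ of the spins in $B(v,n)$, set $I_n(g)=\mu^+_{B(v,2n-1)}(g)-\mu^-_{B(v,2n-1)}(g)$. With $\pi=\mathbf P(D\cap B(v,2n)\ne\emptyset)$,*
$$c\,\pi I_n(g)\le\nu(g)-\nu'(g)\le\pi I_n(g).$$
*In particular, $\Delta(z)\asymp n^{-1/8}\pi$ for all $z\in B(v,n)$.*

*Proof.* For the upper bound, apply the coupling of Lemma 8(a) to the sites at distance $2n$ from $v$.

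For the lower bound, we first obtain crossing estimates under $\mu\otimes\mu$. An open path from $0$ to $z=(8n,0)$ leaves both $B(0,n)$ and $B(z,n)$, and it crosses the annulus $\{2n\le|\cdot|\le4n\}$. Apply Lemma 8(b,d) in a large box and let the box grow. This gives
$$cn^{-1/4}\le Cn^{-1/4}\,\mathbf P(\text{the annulus is crossed}).$$
A crossing of the annulus crosses one of four $2n\times8n$ rectangles the short way. By (E3) and FKG, rectangles of any fixed aspect ratio are crossed with probability bounded below.

Consider the event that there are open circuits around $v$ in both $\{n<|\cdot-v|\le2n\}$ and $\{2n\le|\cdot-v|\le4n\}$, joined to each other within $B(v,4n)$. It has probability at least $c$; for bounded $n$ this is immediate. By Lemma 6, the same holds under $\nu\otimes\nu'$.

Let $\mathcal C$ be the event that the outermost open circuit around $v$ in the first annulus exists and lies in $D$. The preceding event and $\{D\cap B(v,2n)\neq\emptyset\}$ together imply $\mathcal C$. So $\mathbf P(\mathcal C)\ge c\pi$ by FKG.

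Given that circuit and its exterior, $\sigma$ and $\sigma'$ have plus and minus boundary conditions inside it. The conditional mean of $g(\sigma)-g(\sigma')$ is thus at least $I_n(g)$. The contribution of $\mathcal C^c$ is nonnegative, because the exchange in Lemma 8(a) preserves $\mathcal C$ and replaces $\sigma'$ by a configuration below $\sigma$.

The last claim follows because $I_n(X_z)\asymp n^{-1/8}$ by (E1). ∎

## C. Nonlinear MAEs: The Range

### C.1 Upper bound

Condition both $\mu^\pm_{B(x,R)}$ on the visible pixels in $B(x,R)$, and let $\Delta_R(x)$ be the difference between the two means of $X_x$. No information from outside the box can change the prediction at $x$ by more than $\Delta_R(x)$. Lemma 6 gives $\Delta_R(x)\le CR^{-1/8}$ for every input.

**Proposition 10.** *For all $m$, $p$, $x$ and $R\ge1$, we have $\mathbb E\Delta_R(x)\le CR^{-1/8}e^{-cR/\xi}$.*

*Proof.* Let $n=\lceil\xi\rceil$ and $L=100n$. For $b\in\mathbb Z^2$, the *cell* $b$ is $Lb+[0,L]^2$. Its *core* $O_b$ is the union of the patches contained in the ball of radius $20n$ about its center. Thus $|O_b|\asymp n^2$.

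By Lemma 7(a), it suffices to prove the bound when only the visible patches in cores are revealed. The $10n$-neighborhoods of cell boundaries then remain free. Apply Lemma 9 along a chain of boundedly many boxes. For a cell well inside the domain, this gives
$$\mathbf P(D\text{ meets the boundary of cell }b)\le Cn^{1/8}\Delta(Lb).\tag{4}$$
If $O_b$ has not yet been revealed, it also gives
$$\Delta(Lb)\le C\Delta(z)\qquad(z\in O_b).\tag{5}$$

**Step 1: the information budget.** Fix an integer $K\ge3$, let $\Lambda=B(0,10KL)$, and draw $X$ from $\mu_\Lambda^\tau$ for an arbitrary $\tau$. We follow the three posteriors with boundary conditions $+$, $\tau$ and $-$. The symbols $\Delta$ and $D$ refer to the two extreme ones.

First reveal the visible patches in the cores outside $B(0,4KL)$. Then treat the $64K^2$ remaining cores one at a time. Just before core $b$ is treated, let $\Delta_b$ be the current value of $\Delta$. Let $q_b^+,q_b,q_b^-$ be the three conditional laws of the next observation, including its mask.

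By Lemma 6, the three laws on $B(0,4KL)$ have bounded density ratios before any of these cores is treated. The chain rule for relative entropy gives
$$\sum_b\mathbb E\big[\mathrm{KL}(q_b\|q_b^+)+\mathrm{KL}(q_b\|q_b^-)\big]\le C.\tag{6}$$

Consider the statistic
$$M_b=n^{-15/8}\varepsilon^{-1}\sum_{z\in O_b\text{ visible}}X_z.$$
Under $\mu$, (E1) and independence of the mask give
$$\mathbb EM_b^2\le Cn^{-15/4}\big(n^{15/4}+\varepsilon^{-1}(n/p)^2p^{15/4}\big)\le C.\tag{7}$$
The cell is still free, so Lemma 6 gives the same bound under $q_b$ and $q_b^\pm$. For any laws $q,q'$, Cauchy–Schwarz and the inequality $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$ give
$$|q(M_b)-q'(M_b)|^2\le2\big(q(M_b^2)+q'(M_b^2)\big)\mathrm{KL}(q\|q').$$
On the other hand, by (5),
$$q_b^+(M_b)-q_b^-(M_b)=n^{-15/8}\sum_{z\in O_b}\Delta_b(z)\ge cn^{1/8}\Delta_b(Lb).$$
Together with (6), these yield $\sum_b\mathbb E(n^{1/8}\Delta_b(Lb))^2\le C$. By Cauchy–Schwarz and Lemma 7(a), the final posteriors $\nu^\pm$ satisfy
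$$\sum_bn^{1/8}\,\mathbb E\Delta(Lb)\le CK.\tag{8}$$

**Step 2: a finite-size estimate.** By (4) and (8), there is a deterministic integer $s\in[3K,4K)$ with the following property. If $N$ is the $\mathbf P$-expected number of cell sides on the contour $\{|z|=sL\}$ that meet $D$, then $\mathbb EN\le C$.

Let $Q(\zeta\mid\omega)$ be the posterior law of the free spins $\zeta$ in $B(0,KL)$, given the spins $\omega$ on this contour. By Lemma 6, its values for different $\omega$ are within a constant factor of each other. By the same lemma, changing $\omega$ on one cell side changes it by a factor $1+O(K^{-1/8})$.

Couple the two contour configurations by Lemma 8(a), and change one side at a time. For every $\zeta$ we obtain
$$|\nu^+(\zeta)-\nu^-(\zeta)|\le CK^{-1/8}N\min\{\nu^+(\zeta),\nu^-(\zeta)\}.$$
Lemma 8(c) now gives, uniformly in $\tau$,
$$\mathbb E\,\mathbf P\big(D\cap B(0,KL)\ne\emptyset\big)\le CK^{-1/8}.\tag{9}$$

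**Step 3: iteration.** Return to $X\sim\mu$ and the domain $B(x,R)$. Call $B(2KLb,KL)$ a *block*, and call $B(2KLb,10KL)$ its *enlargement*. A block is *crossed* if an open path joins it to the outside of its enlargement.

Take $j$ blocks whose enlargements lie in the domain and are pairwise disjoint and nonadjacent. Given the input, monotonicity bounds the probability that all are crossed by the product of the corresponding probabilities in (9). Each factor depends only on the input in one enlargement. The Markov property of $X$ and the uniformity in $\tau$ then bound the expected product by $(CK^{-1/8})^j$.

Let $R\ge CKL$. If $D$ meets $B(x,R/2)$, there is a self-avoiding chain of $i=\lfloor cR/(KL)\rfloor$ crossed blocks with enlargements in the domain, starting on the boundary of $B(x,R/2)$. There are at most $Ci\,8^i$ such chains. Each contains at least $ci$ blocks that are separated as above. Fixing $K$ large gives
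$$\mathbb E\,\mathbf P\big(D\cap B(x,R/2)\neq\emptyset\big)\le Ce^{-cR/\xi}.$$
This bound is trivial for smaller $R$. Finally, Lemmas 6 and 8(a) bound $\Delta(x)$ by $CR^{-1/8}\,\mathbf P(D\cap B(x,R/2)\neq\emptyset)$. ∎

### C.2 Lower bound

**Proposition 11.** *If $m\ge\frac1{10}$ and $|x-y|=r\ge1$, then $\mathbb E\operatorname{Cov}(X_x,X_y\mid Y)\ge cr^{-1/4}e^{-Cr/\xi}$.*

*Proof.* **Step 1: short-range covariances are local.** Let $\rho\le|z-z'|\le4\rho$ and $Q=B(z,\lambda\rho)$, where $\rho\geq1$ and $\lambda\ge20$. Fix the revealed pixels in $Q$ and their values. We claim that the data outside $Q$ affect the conditional covariance of $X_z$ and $X_{z'}$ by at most $C\lambda^{-1/8}\rho^{-1/4}$.

Let $\mathbf P^{+,-}$ and $\mathbf P^{-,+}$ denote the disagreement laws with the indicated boundary conditions outside $Q$. For a complete boundary condition, Lemma 8(b) places the covariance between $4\mathbf P^{-,+}(z\leftrightarrow z')$ and $4\mathbf P^{+,-}(z\leftrightarrow z')$, with connections inside $Q$. By Lemma 8(a), these differ by at most
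$$4\mathbf P^{+,-}(z,z'\in D)\le C\rho^{-1/4}\,\mathbf P^{+,-}\big(D\cap B(z,6\rho)\ne\emptyset\big)\le C\rho^{-1/4}\lambda^{-1/8}.$$
The first inequality uses Lemma 8(d) in the boxes of radius $\rho/4$ about $z$ and $z'$, and is trivial for bounded $\rho$. The second uses Lemmas 8(c) and 6.

Partial outside data give a mixture of boundary conditions. Mixing adds the covariance of the two conditional means, which is $O((\lambda\rho)^{-1/4})$ by Lemma 6. This proves the claim. Fix $\lambda$ so that the effect is at most $G(z,z')/4$.

**Step 2: a chain of covariances.** Let $\gamma\in(0,1)$ be a small constant. Set $\rho=\lceil\gamma\xi\rceil$ and $k=\lfloor r/(2\rho)\rfloor$. If this gives $k=0$, use $\rho=r$ and $k=1$ instead.

Choose sites $w_0=x,\dots,w_r=y$ with $|w_i-w_j|=|i-j|$. For $1\le i<k$, let $U_i$ consist of $M=\lceil\gamma\rho^{1/4}\rceil$ sites $w_j$ with $2i\rho\le j<(2i+1)\rho$, spaced $\lfloor\rho/M\rfloor$ apart.

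Set $u_0=x$ and $u_k=y$. For any choice of $u_i\in U_i$, consecutive points are at distance between $\rho$ and $4\rho$. Let $S_i$ consist of the sites of $U_j$ that strictly precede $u_j$, over all $j\le\min(i,k-1)$.

Reveal $U_1$ one site at a time and apply Lemma 7(b) at each step. In each resulting term, expand the covariance of $X_{u_1}$ and $X_y$ in the same way using $U_2$, and continue. All discarded terms are nonnegative, so
$$\mathbb E\operatorname{Cov}(X_x,X_y\mid Y)\ge\sum_{u_1,\dots,u_{k-1}}\mathbb E\prod_{i=1}^k\operatorname{Cov}(X_{u_{i-1}},X_{u_i}\mid Y,X_{S_i}).\tag{10}$$

**Step 3: all links survive with probability at least $c^k$.** Fix the points $u_i$. Put $g_i=G(u_{i-1},u_i)\asymp\rho^{-1/4}$ and $Q_i=B(u_{i-1},\lambda\rho)$. Let $\Gamma_i$ be the covariance of $X_{u_{i-1}}$ and $X_{u_i}$ given only those pixels of $Q_i$ that are visible or in $S_i$. By (E2), $\Gamma_i\le g_i$. On the event $H_i=\{\Gamma_i\ge3g_i/4\}$, Step 1 shows that the $i$-th factor in (10) is at least $g_i/2$.

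First suppose that $\varepsilon\le\gamma^{7/4}$. Then $\rho\le4\gamma\xi$, and $\rho\ge p$ whenever $k\ge2$. With probability at least $1-C\varepsilon$, no patch within distance $p$ of $u_{i-1}$ or $u_i$ is visible. With those patches omitted, Lemma 7(b) and (3) give
$$\mathbb E(g_i-\Gamma_i)\le C\big(\varepsilon p^{-7/4}\rho^{3/2}+(M-1)\rho^{-1/2}\big)\le C\gamma\rho^{-1/4}.$$
The first term sums the squares of (3) over the patches meeting $Q_i$. The second sums them over $S_i\cap Q_i$, which meets boundedly many sets $U_j$. Markov's inequality gives $\mathbb P(H_i^c)\le C\gamma$.

By Lemma 6 and independence of the mask, this bound persists, up to a constant, after conditioning on any family of events $H_j$ with $|i-j|>C\lambda$. Fix $\gamma$ small. The lopsided Lovász local lemma [22] then gives $\mathbb P(\bigcap_iH_i)\ge2^{-k}$.

Now suppose that $\varepsilon>\gamma^{7/4}$. Then $\rho\le Cp$, so at most $Ck$ patches meet $\bigcup_iQ_i$. All of them are masked with probability at least $10^{-Ck}$. Conditionally on this event, the preceding argument applies with no patch term.

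In both cases, the right side of (10) is at least $M^{k-1}(c\rho^{-1/4})^k$. Since $M\ge\gamma\rho^{1/4}$, this is at least $\rho^{-1/4}e^{-Ck}$. Finally, $\rho\le r$ and $k\le1+Cr/\xi$. ∎

### C.3 Proofs of Theorem 2 and Corollary 5

*Proof of Theorem 2.* For $r\ge10(p+1)$, the proof of (3) gives
$$J(x,P)\le C(p/r)^{1/8}\,\mathbb E\Delta_{r/4}(x),$$
and Proposition 10 applies. For smaller $r$, the ratio $r/\xi$ is bounded and (3) suffices.

For the lower bound, note that the boundary pixels of $P$ separate $v_P$ from $x$. Their influence on $v_P$ is at most $Cp^{-1/8}$. By Lemma 7(b),
$$Cp^{-1/8}J(x,P)\ge\mathbb E\operatorname{Cov}(X_x,X_{v_P}\mid Y_{\setminus P})\ge\mathbb E\operatorname{Cov}(X_x,X_{v_P}\mid Y).$$
Since $|x-v_P|\le2r$, Proposition 11 completes the proof. ∎

*Proof of Corollary 5.* Reveal the patches one at a time. Lemma 7(b) and (3) give
$$e(R)\le C\varepsilon p^{-7/4}R^{3/2}=C(R/\xi)^{3/2}\xi^{-1/4}.$$
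Conditioning on the patch of $x$ being masked costs a factor of at most $10$. Hence
$$e(\infty)-e(R)\le10\,\mathbb E\Delta_R(x)^2\le CR^{-1/4}e^{-cR/\xi}.$$
Taking $R=\xi$ gives $e(\infty)\le C\xi^{-1/4}$.

Conversely, consider the sum of the visible pixels in the patches contained in $B(x,5\xi)$. Its covariance with $X_x$ is at least $c\varepsilon\xi^{7/4}$. Its second moment is at most $C\varepsilon^2\xi^{15/4}$, as in (7). Regression on this sum gives $e(\infty)\ge c\xi^{-1/4}$. ∎

## D. Nonlinear MAEs: The Feature and the Loss

### D.1 Proof of Theorem 3

Write $v=v_P$, and let $q$ be the law of $X_P$ under $\mu$. Fix $\zeta$ and set $g=\mathbf 1\{X_P=\zeta\}/q(\zeta)$. Let $R_0=40p$ and $R_{j+1}=10(R_j+1)$. Let $[a_j,b_j]$ be the smallest interval such that
$$a_j\Delta(v)\le\nu(g)-\nu'(g)\le b_j\Delta(v)$$
for all ordered pairs in which $B(v,R_j)$ is free. These intervals are nested.

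By Lemma 6, the mean of $g$ given the spins at distance $8p$ from $v$ is at most $C$. Lemma 8(a) and Lemma 9, with $n=4p$, therefore give $|a_0|,|b_0|\le Cp^{1/8}$.

Let $u$ and $w$ be the conditional means of $g-a_jX_v$ and $b_jX_v-g$, given the outside of $B(v,R_j)$. By the definition of $a_j$ and $b_j$, both are increasing functions of the spins at distance $n=R_j+1$ from $v$.

Suppose that $I_n(u)\ge I_n(w)$. For every ordered pair with $B(v,R_{j+1})$ free, Lemma 9 gives
$$(\nu-\nu')(u)\ge\tfrac c2\,\pi I_n(u+w)\ge\tfrac c2(\nu-\nu')(u+w)=\tfrac c2(b_j-a_j)\Delta(v).$$
Hence $a_{j+1}\ge a_j+\frac c2(b_j-a_j)$. If instead $I_n(w)>I_n(u)$, the upper endpoint falls by at least the same amount. So the intervals shrink geometrically to a point, which we call $\varphi_p(\zeta)$.

Consequently, whenever $R\ge40p$ and $B(v,R)$ is free,
$$\frac{\nu(\zeta)-\nu'(\zeta)}{q(\zeta)}=\Delta(v)\Big(\varphi_p(\zeta)+O\big(p^{1/8}(p/R)^c\big)\Big).\tag{11}$$

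We now prove (2), which is trivial if $x$ is visible. Let $\nu_0$ be the posterior given $Y_{\setminus P}$, and let $\nu,\nu'$ be its conditionings on $X_x=+1$ and $X_x=-1$. For every $h$,
$$\operatorname{Cov}_{\nu_0}(X_x,h)=\tfrac12\operatorname{Var}_{\nu_0}(X_x)\,(\nu-\nu')(h).$$
The left side of (2) equals $\operatorname{Cov}_{\nu_0}(X_x,g)\,q(\zeta)/\nu_0(\zeta)$. Lemma 6 gives $q(\zeta)/\nu_0(\zeta)=1+O((p/R)^{1/8})$. Thus (11) implies (2).

With no other patch visible, (2) gives the limit formula for $\varphi_p$. Symmetry, FKG and the Markov property show that $\varphi_p$ is odd, increasing and a function of the boundary pixels. The formula also gives $\mathbb E[\varphi_p(X_P)X_v]=1$. The mean of $X_v$ given the boundary pixels is $O(p^{-1/8})$, so Cauchy–Schwarz yields $\kappa_p\ge cp^{1/4}$. ∎

We record one further consequence. Apply (11) to $\mu^+_{B(v,R)}$ and $\mu^\tau_{B(v,R)}$, and subtract the average of this identity over $\tau\sim\mu$. For every $\tau$ and every $R\geq 40p$,
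$$\frac{\mu^\tau_{B(v,R)}(\zeta)}{q(\zeta)}-1=\varphi_p(\zeta)\,\mu^\tau_{B(v,R)}(X_v)+O\big((p/R)^{1/8+c}\big).\tag{12}$$

### D.2 Proof of Theorem 4

Set
$$\ell=\big(p^2/(\varepsilon\kappa_p)\big)^{4/7}\asymp\xi,\qquad a=p/\ell.$$
Then $\varepsilon\asymp a^{7/4}$, and $a\to0$ uniformly in $p$. We must show that $\ell^{1/4}(1-\mathcal L_T)=A\eta_T^{1/7}+o(1)$.

Fix a pixel $x$ in a masked patch, at distance $d$ from the complement of that patch. Its prediction is at most $Cd^{-1/8}$ in absolute value. One of the eight neighboring patches is visible with probability at most $8\varepsilon$. Forcing these eight patches to be masked therefore changes the explained variance, averaged over $x$, by $O(\varepsilon p^{-1/4})=o(\ell^{-1/4})$. We do so, and write $e_T$ for the explained variance at $x$. All estimates below are uniform in $x$.

**Step 1: a finite window.** Fix $K\ge1$. Let $\Lambda$ be the smallest union of patches containing $B(x,K\ell)$. Let $\mathcal P$ be the set of its patches, other than the nine just masked. In Steps 1–3, constants may depend on $K$.

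Let $\mathbb E^\tau$ refer to $\mu_\Lambda^\tau$, with $\tau=\emptyset$ standing for $\mu$. Define
$$F=\ell^{1/8}\,\mathbb E^\tau[X_x\mid\text{the mask and tokens in }\mathcal P],\qquad e_T^\tau=\ell^{-1/4}\,\mathbb E^\tau F^2.$$
More information explains more variance, so
$$e_T^\emptyset\le e_T\le\int e_T^\tau\,d\mu(\tau).\tag{13}$$

We claim that $\mathbb E^\tau F^4\le C$. By Jensen's inequality, it suffices to treat the identity encoder. Given the mask, reveal the visible patches one at a time. The prediction is a martingale that starts at $O(\ell^{-1/8})$. By (3), its increments are bounded by $o_P=Cp^{1/8}\operatorname{dist}(x,P)^{-1/4}$. Burkholder's inequality bounds its fourth moment by
$$C\ell^{-1/2}+C\Big(\varepsilon\sum_Po_P^2\Big)^2+C\varepsilon\sum_Po_P^4\le C\ell^{-1/2}(1+\varepsilon a^{-3/2}).$$
Since $\varepsilon a^{-3/2}\asymp a^{1/4}$, the claim follows.

**Step 2: expanding the likelihood.** Let $T(t\mid\zeta)$ be the probability of the token $t$ given the patch contents $\zeta$, and let $q_T$ be the law of one token under $\mu$. Under a reference measure $\mathbb Q$, the mask has its usual law and the tokens $t_P$ are independent with law $q_T$.

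Put $g_P=T(t_P\mid X_P)/q_T(t_P)-1$ if $P$ is visible, and $g_P=0$ otherwise. Taking expectations over $X$ alone, define
$$Z=\mathbb E^\tau\prod_{P\in\mathcal P}(1+g_P),\qquad Z'=\ell^{1/8}\,\mathbb E^\tau\Big[X_x\prod_{P\in\mathcal P}(1+g_P)\Big].$$
Then $Z$ is the likelihood ratio of the true observation with respect to $\mathbb Q$, and $F=Z'/Z$.

Let $H_N(u,w)=\min(w^2/u,Nu)$ for $u>0$, and $H_N(u,w)=0$ otherwise. This function is Lipschitz. The fourth-moment bound gives
$$\ell^{1/4}e_T^\tau=\mathbb E_{\mathbb Q}H_N(Z,Z')+O(1/N).\tag{14}$$

Expand the products as $Z=\sum_Ih_I$ and $Z'=\sum_Ih_I'$ over $I\subset\mathcal P$. Here $h_I=\mathbb E^\tau\prod_{P\in I}g_P$, and $h_I'$ has the extra factor $\ell^{1/8}X_x$ inside the expectation. Each $g_P$ is centered in $t_P$, so terms with different $I$ are orthogonal under $\mathbb Q$.

Given $I$, consider the points $x$ and $v_P$ for $P\in I$. Let $d_x$ and $d_P$ be the distance from each point to the union of the other points and $\Lambda^c$. Call $I$ *admissible* if every $d_P\ge150p$. Under either measure, the set of visible patches is inadmissible with probability $O(\varepsilon^2a^{-2}+\varepsilon a^{-1})=o(1)$.

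For admissible $I$, condition on the outside of the boxes of radii $d_x/3$ and $d_P/3$ about these points. The boxes are then independent. Let $\psi(t)=\mathbb E[\varphi_p(X_P)\mid t]$. Averaging (12) gives, for visible $P$ and $R\ge40p$,
$$\mathbb E\big[g_P\mid X\text{ off }B(v_P,R)\big]=\psi(t_P)\,\mathbb E\big[X_{v_P}\mid X\text{ off }B(v_P,R)\big]+O\big((p/R)^{1/8+c}\big).\tag{15}$$
This is $O((p/R)^{1/8})$. Since $\varepsilon a^{1/4}\asymp a^2$, for $|I|=k$ we obtain
$$\mathbb E_{\mathbb Q}\big(h_I^2+h_I'^2\big)\le C^{k+1}a^{2k}\,\Pi_I^{1/4},\qquad\Pi_I=\frac{\ell}{d_x}\prod_{P\in I}\frac{\ell}{d_P}.\tag{16}$$

We next show that
$$a^{2k}\sum_{I\text{ admissible},\ |I|=k}\Pi_I^{1/2}\le\frac{C^{k+1}(k+1)^{k+1}}{k!}.\tag{17}$$
Order the $k$ patches. For each of the $k+1$ points, specify which other point, or the boundary, is nearest. There are at most $(k+1)^{k+1}$ choices. Each gives a product of factors $(\ell/\text{distance})^{1/2}$, one per point.

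Now sum out the patches one at a time. When $j\ge2$ patches remain, they occur at most $2j+1$ times in the remaining factors, so one occurs at most twice. The last patch also occurs at most twice. Summing out such a patch, with weight $a^2$, costs a constant. This follows from Hölder's inequality, because point factors are bounded in $L^3$, the boundary factor is bounded in $L^{3/2}$, and each patch has at most one boundary factor. This proves (17).

By (16), (17) and Cauchy–Schwarz, the admissible terms of degree $k$ have total squared norm at most $C^{k+1}(k+1)^{(k+1)/2}/k!$. This is summable in $k$. Since $0\le H_N(u,w)\le N|u|$, restricting the expansions to admissible $I$ changes (14) by $o(1)$ for fixed $N$.

The same Cauchy–Schwarz bound lets us restrict further to sets with $|I|\le k_0$ and with $d_x$ and all $d_P$ at least $\delta\ell$. The resulting $L^2$ error is arbitrarily small when $k_0$ is large and $\delta$ is small.

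**Step 3: only $\eta_T$ matters.** For the remaining sets $I$, use (15) with $R=\delta\ell/3$. Define
$$W_P=\ell^{-1/8}\psi(t_P)\mathbf 1\{P\text{ visible}\}.$$
We may replace $h_I$ and $h_I'$ by
$$\ell^{|I|/8}\,\mathbb E^\tau\Big[\prod_{P\in I}X_{v_P}\Big]\prod_{P\in I}W_P\quad\text{and}\quad\ell^{(|I|+1)/8}\,\mathbb E^\tau\Big[X_x\prod_{P\in I}X_{v_P}\Big]\prod_{P\in I}W_P.\tag{18}$$
Indeed, each error of degree $k$ is $O(a^{k/8+c})$ and vanishes unless all patches of $I$ are visible. The errors are again orthogonal. Their total squared norm is $O(a^{-2k}\varepsilon^ka^{k/4+2c})=o(1)$. Constants may now also depend on $k_0$ and $\delta$.

The sums of the terms (18) are multilinear polynomials of bounded degree. Their coefficients do not depend on $T$. They are bounded, as one sees by conditioning on the outside of the same boxes. Under $\mathbb Q$, the $O(a^{-2})$ variables $W_P$ are independent and centered, and
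$$\mathbb EW_P^2=\varepsilon\eta_T\kappa_p\ell^{-1/4}=\eta_Ta^2,\qquad|W_P|\le Ca^{1/8}.$$

Approximate $H_N$ uniformly by a Lipschitz function with bounded third derivatives. Replace the $W_P$, one at a time, by independent centered Gaussians of the same variance. At each stage, the partial derivatives of the two polynomials have bounded fourth moments. To see this, expand the fourth power. In a nonzero term every variable that appears does so at least twice, and so contributes a factor $O(a^2)$.

Taylor's formula therefore bounds the total replacement error by
$$C\sum_P\big(\mathbb E|W_P|^3+a^3\big)=O(a^{1/8}).$$
The Gaussian expression depends on $T$ only through $\eta_T$. Choose $N$ first, then $k_0$, $\delta$ and the smoothing, and finally let $a\to0$. We conclude that
$$\eta_T=\eta_{T'}\quad\Longrightarrow\quad\ell^{1/4}\big(e_T^\tau-e_{T'}^\tau\big)=o(1),\tag{19}$$
uniformly in $p$, $T$, $T'$ and $\tau$.

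When $\tau=\emptyset$, the coefficients in (18) converge uniformly to continuous functions of the rescaled positions $(v_P-x)/\ell$. To see this, replace $\mu$ by the plus measure in a box of radius $M\ell$. Each normalized spin product may first be replaced by its bounded conditional mean given the outside of the small boxes. Lemma 6 then shows that the coefficients change by $O(M^{-1/8})$. Apply (E4) and let $M\to\infty$.

For the identity encoder, $\eta_T=1$. Realize the Gaussians as the integrals of one white noise over the rescaled patches. The two polynomials then converge in $L^2$ to finite sums of multiple Wiener integrals, which do not depend on $p$ or $x$. All preceding approximation errors can be made arbitrarily small. Hence, for some constant $A_K$,
$$\ell^{1/4}e^\emptyset_{\mathrm{id}}\longrightarrow A_K.\tag{20}$$

**Step 4: removing the window.** Let $T_\eta$ output the whole patch with probability $\eta$, and a blank otherwise. Then $\eta_{T_\eta}=\eta$, and $T_\eta$ is equivalent to the identity encoder with visible fraction $\eta\varepsilon$.

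Fix $\eta_0>0$. For $T_\eta$ with $\eta\ge\eta_0$, the two ends of (13) differ by at most
$$C\,\mathbb E\Delta_{K\ell}(x)^2\le C\ell^{-1/4}e^{-c(\eta_0)K}.$$
Here we used Proposition 10 at visible fraction $\eta\varepsilon$. Forcing nine patches to be masked costs only a constant factor.

Taking $\eta=1$ and using (20), we find that $\ell^{1/4}e_{\mathrm{id}}$ converges to $A=\lim_KA_K<\infty$. Corollary 5 shows that $A>0$. Replacing $\varepsilon$ by $\eta\varepsilon$ gives
$$\ell^{1/4}e_{T_\eta}=A\eta^{1/7}+o(1).$$

For any $T$ with $\eta_T=\eta\ge\eta_0$, (19) shows that both ends of (13) agree with those for $T_\eta$, up to $o(\ell^{-1/4})$. Letting $m\to1$ and then $K\to\infty$ proves the formula uniformly over these encoders.

Finally, suppose that $\eta_T<\eta_0$. Enlarge the token so that, with probability $\eta_0$, it also contains the whole patch. The new encoder has $\eta\in[\eta_0,2\eta_0]$ and explains at least as much variance. Thus
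$$0\le\ell^{1/4}e_T\le A(2\eta_0)^{1/7}+o(1).$$
Letting $\eta_0\to0$ gives uniformity over all encoders. Averaging over $x$ completes the proof. ∎
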